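# Top-k Cones: Learning Polytopes with Few Vertices Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a convex body from uniformly random interior points is a basic task in unsupervised learning. A simplex can be recovered in polynomial time. Polytopes with polynomially many vertices need only polynomially many samples, but no efficient algorithm is known for them. We show that none exists if learning with errors (LWE) is hard. This holds for polytopes in $\mathbb R^d$ with only $d+d^\gamma$ vertices, for any fixed $\gamma>0$, even when the learner may output any efficiently decidable set with inverse-polynomial overlap with the target. For $2d$ vertices we obtain a lower bound of $\exp(d^{\Omega(1)})$, both under subexponential LWE and unconditionally for statistical queries. The construction uses the duality between the top-$k$ sum and the capped simplex, which gives a cone with few generators and exponentially many facets.

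## 1 Introduction

In hyperspectral imaging and tumor analysis, each observation is a convex combination of unknown sources (Najafi et al., 2021). A standard model gives the learner uniformly random points from a polytope and asks it to recover the polytope. Frieze, Jerrum and Kannan (1996) solved this problem for parallelepipeds and asked which other bodies can be learned efficiently. Anderson, Goyal and Rademacher (2013) solved it for simplices. They pointed out that no efficient algorithm was known for polytopes with polynomially many facets, or with polynomially many vertices. We study the vertex version, which models data with more than $d+1$ sources.

Earlier work falls into three groups. The first gives *algorithms based on moments*. Those for parallelepipeds and simplices use the fact that the target is an affine image of one known body (see also Nguyen and Regev, 2009). Gravin et al. (2012) reconstruct general polytopes, but need very accurate moments of polynomially high order.

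The second group concerns *sample complexity*. General convex bodies require $2^{\Omega(\sqrt d)}$ samples (Goyal and Rademacher, 2009). Polytopes with $v$ vertices have VC dimension at most $8d^2v\log_2v$ (Kupavskii, 2020), so a smallest enclosing $v$-vertex polytope learns them from polynomially many samples. Any obstacle must therefore be computational.

The third group proves *hardness for adversarial input distributions*. It covers polytopes given by vertices (Long and Warmuth, 1994), intersections of halfspaces (Klivans and Sherstov, 2009), and positive examples from a reweighted Gaussian (Diakonikolas et al., 2026). These arguments use the freedom to choose the distribution, which is absent when samples are uniform in the target.

We answer the vertex question negatively, under the LWE assumption. Our construction shares an ingredient with the $\tau$-FPL method of Zhang et al. (2018). To control false positives, they replace an order statistic by the mean of the $k$ largest scores, and select those scores by a linear program over the capped simplex. We use the same program to turn a continuous random point into a random $k$-subset. Each subset indexes a facet of a cone with few generators. With polynomially many further generators, we shift all these facets by pseudorandom amounts. The main work is to make every other feature visible in polynomially many samples independent of the secret.

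## 2 From Top-k Ranking to Polytope Learning

Let $\mathcal P(d,v)$ be the class of full-dimensional polytopes in $\mathbb R^d$ with at most $v$ vertices, whose coordinates are ratios of $d$-bit integers. For a set $Q$ of finite volume, define
$$\operatorname{ov}(P,Q)=\frac{\operatorname{vol}(P\cap Q)}{\max\{\operatorname{vol}P,\operatorname{vol}Q\}}.$$
This is one minus the total variation distance between the uniform distributions on $P$ and $Q$.

**Definition 1.** An algorithm *weakly learns* $\mathcal P(d,v)$ in time $t$ if the following holds for every $P$ in the class. Given independent uniform points of $P$, it outputs within $t$ steps a Boolean circuit deciding a set $Q$, and $\operatorname{ov}(P,Q)\ge1/t$ with probability at least $2/3$. The algorithm and the circuit read at most the first $t$ bits of each coordinate.

A hypothesis given by vertices or facets can be put in this form with polynomial overhead. Thus Definition 1 asks for much less than learning to small total variation distance.

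Let $n=2k$. For $x\in\mathbb R^n$, let $x_{[i]}$ be its $i$-th largest entry and $T(x)$ the set of indices of its $k$ largest entries. The duality used by Zhang et al. is
$$\operatorname{top}(x):=\sum_{i=1}^kx_{[i]}=\max_{p\in\Omega}\langle x,p\rangle,\qquad \Omega=\Big\{p\in[0,1]^n:\sum_ip_i=k\Big\}.$$
The identity itself is classical; see Ogryczak and Tamir (2003).

Every affine function on $\Omega$ has a unique representation
$$u(p)=z-\langle x,p\rangle\quad\text{with}\quad\sum_ix_i=0.$$
We identify $u$ with $(x,z)$, using the coordinates $(x_1,\dots,x_{n-1},z)$. Then $u\ge0$ on $\Omega$ exactly when $z\ge\operatorname{top}(x)$. We call the set of these $u$ the *top-$k$ cone*.

**Proposition 1.**

1. The top-$k$ cone is generated by the $2n$ functions $p_i$ and $1-p_i$.
2. For $T=T(x)$ and $p\in\Omega$, we have $\langle x,\mathbf 1_T-p\rangle\ge\frac12(x_{[k]}-x_{[k+1]})\|p-\mathbf 1_T\|_1$.
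3. Under the density proportional to $e^{-z}$ on the cone, the following are independent: the ordering of $x$, which is uniform; the gaps $x_{[j]}-x_{[j+1]}$, which are exponential with rates $\frac12\min(j,n-j)$; and $z-\operatorname{top}(x)$, which is $\operatorname{Exp}(1)$.

*Proof.* Let $b=(x_{[k]}+x_{[k+1]})/2$. On $\Omega$,
$$u(p)=z-\operatorname{top}(x)+\sum_{i\in T}(x_i-b)(1-p_i)+\sum_{i\notin T}(b-x_i)p_i.$$
Since $1=p_1+(1-p_1)$, this proves the first two claims. For the third, $\sum_ix_i=0$ gives
$$\operatorname{top}(x)=\frac12\sum_{i\le k}(x_{[i]}-x_{[n+1-i]})=\frac12\sum_{j<n}\min(j,n-j)(x_{[j]}-x_{[j+1]}).$$
For each ordering the gaps are linear coordinates, so the density factorizes. ∎

We use these properties as follows:

- The cone has few generators, but has a facet for every $k$-subset.
- A random point selects a uniform subset, and we can sample conditionally on that subset.
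- Small perturbations of the linear program usually leave its maximizer exactly unchanged.

### 2.1 Comparison to Alternative Constructions

**Perturbing facets.** Goyal and Rademacher (2009) attach peaks to the facets of a cross-polytope. Each peak costs a vertex, so polynomially many vertices mark only polynomially many facets. In our construction one generator acts on exponentially many facets.

**Boolean encodings.** Klivans and Sherstov (2009) express lattice decryption through quadratic inequalities, and we use a similar representation. Daniely and Vardi (2021) and Chen et al. (2022) move Boolean hardness to continuous inputs by making a neural network vanish where rounding is ambiguous. We borrow this idea, but must realize it within a convex hull of few points. That a small LWE error rarely changes a threshold test is the observation behind learning with rounding (Banerjee et al., 2012).

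**Auxiliary coordinates.** The Cayley trick realizes Minkowski sums as slices of polytopes with few vertices (Huber et al., 2000). Here the learner sees the added coordinates, and samples where they are near zero could expose the secret generators. We replicate these coordinates so that exposure is exponentially rare. Replication plays a related role against local queries in Bary-Weisberg et al. (2020).

## 3 Top-k Cones with Hidden Labels

Fix an even $n\ge100$, and put $k=n/2$, $A=5n^2$ and $B=8A$. The letters $T,T'$ denote $k$-subsets of $[n]$. All lemmas are proved in Section 5.

**Definition 2.** A function $F$ from $k$-subsets to $[0,1]$ is *admissible* if $F(T)=\max_{1\le c\le J}g_c(\mathbf 1_T)$, where $J\le n$ and
$$g_c(p)=a_c+\sum_{i\le j}a_{c,ij}p_ip_j,\qquad |a_c|+\sum_{i\le j}|a_{c,ij}|\le A.$$
It is *spread* if $\Pr[F(T)-F(T')\ge1/128]\ge1/4$ for independent uniform $T,T'$.

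### 3.1 Extending Labels to the Capped Simplex

We use $m=n(n+2)$ hinge functions:

- *rounding hinges* $[p_i-\frac12]_+$, for $i\in[n]$;
- *pair hinges* $[p_i+p_j-\frac54]_+$ and $[p_i+p_j-\frac32]_+$, for $i\le j$.

Write them as $\phi_e=[h_e]_+$, $e\in[m]$, with $h_e$ affine. They take values in $[0,1]$ on $\Omega$. Define
$$\psi_{ij}(p)=4[p_i+p_j-\tfrac54]_+-4[p_i+p_j-\tfrac32]_+,\qquad \Delta(p)=k-2\sum_i[p_i-\tfrac12]_+.$$
For an admissible $F$, let $G_0=0$ and
$$G_c=a_c+\sum_{i\le j}a_{c,ij}\psi_{ij}-4A\Delta\quad(1\le c\le J),\qquad H=\max_{0\le c\le J}G_c.$$

Expanding gives $G_c=b_c+\sum_eb_{c,e}\phi_e$, where
$$|b_{c,e}|\le B,\qquad Bn-b_c-\sum_eb_{c,e}\ge0.\tag{1}$$
Indeed, the last expression equals $Bn$ for $c=0$ and $4Ak-a_c$ otherwise.

**Lemma 1 (Isolated labels).** The sets $U_T=\{p\in\Omega:\|p-\mathbf 1_T\|_1<1/4\}$ are disjoint. On $U_T$,
$$H(p)=\big[F(T)-4A\|p-\mathbf 1_T\|_1\big]_+,$$
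and $H=0$ outside their union.

In particular, $H$ depends only on the values of $F$, and not on the quadratics that represent it.

### 3.2 A Cone with Few Generators

A *block* is a vector $w=(u;\xi;\lambda)$. Here $u=(x,z)$ is an affine function on $\Omega$, $\xi$ is an $n\times m$ array, and $\lambda\in\mathbb R$. Blocks have dimension $D=n+nm+1$. Let $E_{\rho,e}$ be the unit arrays, and set
$$\eta=\frac1{10n^2m},\qquad \eta'=\frac{\eta}{32m},\qquad \delta=\frac{\eta'}{4Bnm}.$$
Put $\eta_e=\eta$ for rounding hinges and $\eta_e=\eta'$ for pair hinges. By (1), the numbers
$$\tau_{c,e}=\frac{\delta(B-b_{c,e})}{\eta_e},\qquad u_c=\delta\Big(Bn-b_c-\sum_eb_{c,e}\Big)$$
are nonnegative.

Let $K_F$ be the cone with the following generators, for all $i,\rho\in[n]$, $e\in[m]$ and $0\le c\le J$. A number in the first slot denotes a constant function.

- **(G1)** $(p_i;0;0)$ and $(1-p_i;0;0)$.
- **(G2)** $(\eta_e;E_{\rho,e};0)$ and $(\eta_e(1-h_e);E_{\rho,e};0)$.
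- **(G3)** $\big(u_c;\sum_e\tau_{c,e}E_{\rho,e};1\big)$.

There are at most $3D$ generators, and only (G3) depends on $F$. All of them lie in
$$K_0=\{w:z\ge\operatorname{top}(x),\ \xi\ge0,\ \lambda\ge0\}.$$

Write $\Xi_e=\sum_\rho\xi_{\rho,e}$ and $\omega_e=\eta_e\Xi_e-\delta B\lambda$. Call a block with $\xi,\lambda\ge0$ *good* if

- $\lambda\le n$;
- $n/2\le\Xi_e\le2n$ for every $e$;
- some row $\rho$ satisfies $\min_e\xi_{\rho,e}\ge1/(2m)$.

On a good block, $\delta B\lambda\le\eta'/(4m)$, and therefore
$$\eta_en/4\le\omega_e\le2\eta_en.\tag{2}$$

**Lemma 2 (Membership).** A good block belongs to $K_F$ if and only if
$$u(p)\ge W(p):=\sum_e\omega_e(1-\phi_e(p))+\delta\lambda(Bn-H(p))\quad\text{for all }p\in\Omega.\tag{3}$$

Condition (3) involves all values of $F$, but only one of them matters. For a good block and $y\in[0,1]$, define
$$f(w;y)=\max_{p\in\Omega}\Big\{\langle x,p\rangle+\sum_e\omega_e(1-\phi_e(p))+\delta\lambda\Big(Bn-\big[y-4A\|p-\mathbf 1_{T(x)}\|_1\big]_+\Big)\Big\}.\tag{4}$$
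This value depends on neither $z$ nor $F$. The distance to a fixed vertex is affine on $\Omega$, so (4) is a linear program of polynomial size.

**Lemma 3 (Locality).** Let $w$ be good and $y,y'\in[0,1]$.

1. $w\in K_F$ if and only if $z\ge f(w;F(T(x)))$.
2. $0\le f(w;y)-\operatorname{top}(x)\le1/n$, and $|f(w;y)-f(w;y')|\le|y-y'|$.
3. If $x_{[k]}-x_{[k+1]}\ge1/n$, then $f(w;y)=f(w;0)-\delta\lambda y$.

### 3.3 Sampling from Labeled Subsets

Put $\ell(w)=z+\sum_{\rho,e}\xi_{\rho,e}+\lambda$. Let $\mu_0$ have density proportional to $e^{-\ell}$ on $K_0$, and let $\mu_F=\mu_0(\cdot\mid K_F)$.

A permutation of $[n]$ acts on a block by permuting the entries of $x$ and the corresponding hinge indices. This action preserves volume, $\ell$, $\mu_0$, goodness and $f(\cdot;y)$.

**Algorithm 1: Sampling a block.** The input is a stream of independent examples $(T,y)$, with $T$ uniform and $y\in[0,1]$. Repeat the following trial until it accepts.

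1. Take a new example $(T,y)$.
2. Draw $(x,z)$ as in Proposition 1, with a uniform ordering among those that put $T$ first.
3. Draw $\lambda$ and all entries of $\xi$ independently from $\operatorname{Exp}(1)$.
4. Accept and return $w$ if it is good and $z\ge f(w;y)$.

The proposed block has law $\mu_0$. An *ideal trial*, which accepts exactly when $w\in K_F$, would therefore produce $\mu_F$.

**Lemma 4 (Simulation).** Let $\epsilon_n=2(n+1)^2e^{-n/6}$, so that $\epsilon_n<0.002$.

1. A proposed block is good with probability at least $1-\epsilon_n$. Both kinds of trial accept with probability at least $0.9$.
2. A trial and the corresponding ideal trial disagree with probability at most $\epsilon_n+\mathbb E|y-F(T)|$.
3. If $y$ is independent of $T$, the output law is invariant under permutations.

### 3.4 From Cones to Polytopes

Let $R=2100n/\delta$ and $d_0=RD$. Since $\delta=\Theta(n^{-11})$, we have $d_0=\Theta(n^{15})$.

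For $d\ge d_0$, write a point of $\mathbb R^d$ as $Y=(w_1,\dots,w_R,\zeta)$ with $\zeta\in\mathbb R^{d-d_0}$. Put $\ell(Y)=\sum_i\ell(w_i)+\sum_j\zeta_j$, and define
$$P(F_1,\dots,F_R)=\big\{Y\in K_{F_1}\times\dots\times K_{F_R}\times\mathbb R_+^{d-d_0}:\ell(Y)\le1\big\}.$$
Let $\sigma$ be the random linear map that applies an independent uniform permutation to each block.

**Lemma 5 (Nearly disjoint copies).** Let $F_1,\dots,F_R$ be admissible and $P=P(F_1,\dots,F_R)$.

1. $P$ is a full-dimensional polytope with at most $d+2d_0+1$ vertices.
2. Draw independent $w_i\sim\mu_{F_i}$ and $\zeta_j,Z\sim\operatorname{Exp}(1)$. Then the following point is uniform in $P$:
$$X=\frac{Y}{\ell(Y)+Z}.\tag{5}$$
3. If all $F_i$ are spread, every set $Q$ of finite volume satisfies
$$\mathbb E_\sigma\operatorname{vol}(\sigma P\cap Q)\le\sqrt{e^{-n}\operatorname{vol}P\,\operatorname{vol}Q}.$$

## 4 Theoretical Guarantees

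In $\operatorname{LWE}(N,q,\alpha)$, an algorithm receives independent pairs $(a,b)\in\mathbb Z_q^N\times\mathbb R/\mathbb Z$, with $a$ uniform. It must distinguish two cases:

- *Planted:* $b=\langle a,s\rangle/q+\varepsilon\pmod 1$, for one uniform secret $s\in\mathbb Z_q^N$ and independent errors $\varepsilon\sim\mathcal N(0,\alpha^2)$.
- *Null:* $b$ is uniform and independent of $a$.

Its *advantage* is the difference between the probabilities that it answers "planted" in the two cases.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $N\ge13$, let $q\ge16$ be a power of two, and put $n=2N\log_2q$. Suppose that
$$d_0\le d\le t\le e^{n/C}\quad\text{and}\quad\alpha\le t^{-C}.$$
If $\mathcal P(d,d+2d_0+1)$ can be weakly learned in time $t$, then $\operatorname{LWE}(N,q,\alpha)$ can be solved with advantage $1/2$ in time $t^C$.

We apply this under two standard assumptions. Each rules out advantage $1/2$ for all large $N$.

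- **Polynomial LWE.** For every constant $r>0$, no polynomial-time algorithm succeeds when $\alpha=N^{-r}$ and $q$ is the least power of two with $q\ge N/\alpha$.
- **Subexponential LWE.** For some $c\in(0,1)$, no algorithm running in time $q$ succeeds when $q=2^{\lceil N^c\rceil}$ and $\alpha=q^{-1/2}$.

For $\alpha q>2\sqrt N$, there is a polynomial-time quantum reduction to decision LWE from worst-case GapSVP with approximation factor $\tilde O(N/\alpha)$ (Regev, 2009; Peikert et al., 2017). The first assumption thus holds unless GapSVP with some polynomial factor has an efficient quantum algorithm.

**Corollary 1.**

1. Under polynomial LWE, for every fixed $\gamma>0$, the class $\mathcal P(d,d+d^\gamma)$ cannot be weakly learned in polynomial time.
2. Under subexponential LWE, there is $c'>0$ such that $\mathcal P(d,2d)$ cannot be weakly learned in time $\exp(d^{c'})$, and $\mathcal P(d,d+(\log_2d)^{1/c'})$ cannot be weakly learned in polynomial time.

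The construction also gives an unconditional bound. A *statistical query* is a measurable function $\chi:\mathbb R^d\to[-1,1]$. An oracle with tolerance $1/t$ may answer with any number within $1/t$ of the mean of $\chi$ over $P$.

**Theorem 2.** Suppose an algorithm makes at most $t$ statistical queries of tolerance $1/t$. Suppose also that, for every $P\in\mathcal P(d,2d)$ and every valid oracle, it outputs a measurable set $Q$ with $\operatorname{ov}(P,Q)\ge1/t$ with probability at least $2/3$. Then $t\ge\exp(\Omega(d^{1/15}))$.

| Vertices | Result | Assumption | Source |
|---|---|---|---|
| $d+1$ | Polynomial time | None | Anderson et al. (2013) |
| $\operatorname{poly}(d)$ | Polynomially many samples | None | Via Kupavskii (2020) |
| $d+d^\gamma$ | Superpolynomial time | Polynomial LWE | Corollary 1 |
| $d+\operatorname{polylog}d$ | Superpolynomial time | Subexponential LWE | Corollary 1 |
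| $2d$ | Time at least $\exp(d^{\Omega(1)})$ | Subexponential LWE | Corollary 1 |
| $2d$ | Statistical query bound $\exp(\Omega(d^{1/15}))$ | None | Theorem 2 |

*Table 1: Learning a polytope from uniform samples.*

## 5 Proofs and Technical Details

**Notation.** For real $\theta$, let $\|\theta\|_{\mathbb T}$ be its distance to the nearest integer. Put $\Lambda(\theta)=1-4\|\theta\|_{\mathbb T}^2$. This function is $4$-Lipschitz and takes values in $[0,1]$.

### 5.1 Proof of Lemma 1

Distinct vertices of $\Omega$ have $\ell_1$ distance at least $2$, so the sets $U_T$ are disjoint.

On $\Omega$ we have $\Delta(p)=\sum_i\min(p_i,1-p_i)$, the $\ell_1$ distance to the nearest Boolean vector. If this distance is below $1/4$, that vector has exactly $k$ ones. Hence $\Delta\ge1/4$ outside $\bigcup_TU_T$. Since $0\le\psi_{ij}\le1$, every $G_c$ is at most zero there, so $H=0$.

Now let $p\in U_T$. If $i,j\in T$, then $p_i+p_j>3/2$ and $\psi_{ij}(p)=1$. Otherwise $p_i+p_j<5/4$ and $\psi_{ij}(p)=0$. Thus, for $c\ge1$,
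$$G_c(p)=g_c(\mathbf 1_T)-4A\|p-\mathbf 1_T\|_1.$$
Taking the maximum, including $G_0=0$, proves the formula. ∎

### 5.2 Proof of Lemma 2

Since $H=\max_cG_c$, for $\lambda\ge0$ we can rewrite $W$ as
$$W(p)=\min_c\Big\{\lambda u_c+\sum_e\eta_e(\Xi_e-\lambda\tau_{c,e})(1-\phi_e(p))\Big\}.\tag{6}$$

**Necessity.** For fixed $p$, inequality (3) is linear in $(u;\xi;\lambda)$, so it suffices to check the generators. For (G1), $W=0$. For (G2), $W=\eta_e\min(1,1-h_e)$. For (G3), the corresponding term of (6) gives $W\le u_c$.

**Sufficiency.** Let $\rho$ be the row supplied by goodness. For all $c$ and $e$,
$$\lambda\tau_{c,e}\le\frac{2n\delta B}{\eta'}=\frac1{2m}\le\xi_{\rho,e}.\tag{7}$$
The coefficients in (6) are therefore nonnegative. Hence $W$ is the minimum of the finitely many affine functions
$$v=\lambda u_c+\sum_e\eta_e(\Xi_e-\lambda\tau_{c,e})v_e,\qquad v_e\in\{1,1-h_e\}.$$

For each such $v$, the block $(v;\xi;\lambda)$ lies in $K_F$. To obtain it, take $\lambda$ times the generator (G3) with indices $(\rho,c)$. By (7), what remains of $\xi$ is nonnegative. Supply this remainder with the generators (G2) that correspond to the choices $v_e$.

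If (3) holds, then $\min_{p\in\Omega}\max_v(u-v)(p)\ge0$. The minimax theorem gives a convex combination $\bar v$ of the functions $v$ such that $u-\bar v\ge0$ on $\Omega$. By Proposition 1, $(u-\bar v;0;0)$ is generated by (G1). Adding $(\bar v;\xi;\lambda)\in K_F$ shows that $w\in K_F$. ∎

### 5.3 Proof of Lemma 3

**Claim 1.** Let $T=T(x)$. By Lemma 2, membership means $z\ge\max_p\{\langle x,p\rangle+W(p)\}$. By Lemma 1 and $A\ge1$, this objective agrees with the objective of (4) at $y=F(T)$, except on the sets $U_{T'}$ with $T'\ne T$. It suffices to show that neither objective has a maximizer in such a set.

Let $p\in U_{T'}$. Choose $i\in T\setminus T'$ and $j\in T'\setminus T$, so that $p_i<1/4$ and $p_j>3/4$. Increase $p_i$ and decrease $p_j$ by a small $r>0$, staying inside $U_{T'}$. In either objective:

- The linear term does not decrease, since $x_i\ge x_j$.
- By (2), the rounding hinges contribute a gain of at least $\eta nr/4=8m\eta'nr$.
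- Each pair hinge changes by at most $2r$. By (2), their total loss is at most $4m\eta'nr$.
- The label term does not decrease. Indeed, $H$ is nonincreasing in the distance to $\mathbf 1_{T'}$, and the positive part involving $y$ in (4) is zero on $U_{T'}$.

Both objectives strictly increase, which proves the claim.

**Claim 2.** The terms added to $\langle x,p\rangle$ in (4) are nonnegative. Their sum is at most
$$\sum_e\omega_e+\delta\lambda Bn\le\frac1{5n}+\frac{n\eta'}{4m}\le\frac1n.$$
They are Lipschitz in $y$ with constant $\delta\lambda\le1$.

**Claim 3.** As a function of $p$, the sum of the added terms is Lipschitz in $\ell_1$ with constant at most
$$2\sum_e\omega_e+4A\delta\lambda\le\frac2{5n}+\frac{\eta'}{8m}\le\frac1{2n}.$$
By Proposition 1(2), $\mathbf 1_T$ is then a maximizer for every $y$. Evaluating (4) there gives the formula. ∎

### 5.4 Proof of Lemma 4

Each $\Xi_e$ is a sum of $n$ independent $\operatorname{Exp}(1)$ variables. Chernoff's bound gives
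$$\Pr[\Xi_e<n/2]\le(\sqrt e/2)^n,\qquad\Pr[\Xi_e>2n]\le(2/e)^n.$$
A row has an entry below $1/(2m)$ with probability at most $1/2$, so all rows have one with probability at most $2^{-n}$. Also $\Pr[\lambda>n]=e^{-n}$. These $2m+2=2(n+1)^2$ probabilities are each at most $e^{-n/6}$, which proves the bound on goodness.

The variable $z-\operatorname{top}(x)$ is $\operatorname{Exp}(1)$ and independent of $(x,\xi,\lambda,y)$. By Lemma 3, either kind of trial therefore accepts with probability at least $(1-\epsilon_n)e^{-1/n}>0.9$.

On a good block, the trials disagree only when $z$ lies between $f(w;y)$ and $f(w;F(T))$. This has conditional probability at most $|y-F(T)|$, proving the second claim.

Finally, if $y$ is independent of $T$, it is independent of the proposed block. Both $\mu_0$ and the acceptance rule are invariant under permutations, so the output law is too. ∎

### 5.5 Proof of Lemma 5

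**Claim 1.** Each $K_{F_i}$ is full-dimensional because $\mu_0(K_{F_i})\ge0.9$. The functional $\ell$ is positive on $K_0\setminus\{0\}$. Hence $P$ is the convex hull of the origin and the generators of the product cone, scaled to have $\ell=1$. There are at most $3RD+(d-d_0)=d+2d_0$ such generators.

**Claim 2.** Substitute $Y=SX$ and $Z=S(1-\ell(X))$. The Jacobian is $S^d$, so $(X,S)$ has density proportional to $S^de^{-S}$ on $P\times\mathbb R_+$. Thus $X$ is uniform.

The same substitution gives, for any subcone $\mathcal C$ of the product cone,
$$\int_{\mathcal C}e^{-\ell}=d!\,\operatorname{vol}(\mathcal C\cap\{\ell\le1\}).\tag{8}$$

**Claim 3.** Fix a spread admissible $F$. Draw $w\sim\mu_0$ and an independent uniform permutation $\pi$, and put $T=T(x)$. By Proposition 1(3), with probability at least $e^{-5/4}-\epsilon_n>1/4$, the block is good, $\lambda\ge1$, and $x_{[k]}-x_{[k+1]}\ge1/n$.

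The sets $T$ and $\pi T$ are independent and uniform, and the pair is independent of this event. With conditional probability at least $1/4$, we therefore also have $F(T)-F(\pi T)\ge1/128$.

On these events, Lemma 3 shows that $w\in K_F$ and $\pi w\notin K_F$ whenever
$$f(w;F(T))\le z<f(w;F(\pi T)).$$
This interval has length at least $\delta/128$ and lies in $\operatorname{top}(x)+[0,1/n]$. Consequently
$$\Pr[w\in K_F,\ \pi w\notin K_F]\ge\frac1{16}\cdot\frac{0.99\,\delta}{128}\ge\frac\delta{2100}.$$
Conditioning on $w\in K_F$ gives $\mathbb E_\pi\,\mu_F(\pi K_F)\le1-\delta/2100$. By (8) and independence across blocks,
$$\mathbb E_\sigma\frac{\operatorname{vol}(P\cap\sigma P)}{\operatorname{vol}P}\le(1-\delta/2100)^R\le e^{-n}.$$

Let $g(Y)=\Pr_\sigma[Y\in\sigma P]$. For an independent copy $\sigma'$ of $\sigma$,
$$\int g^2=\mathbb E\operatorname{vol}(\sigma P\cap\sigma'P)\le e^{-n}\operatorname{vol}P.$$
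Since $\mathbb E\operatorname{vol}(\sigma P\cap Q)=\int_Qg$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 5.6 Proof of Theorem 1

**Step 1: Labeled subsets.** Here $k=N\log_2q$. Given an LWE pair $(a,b)$, regard the $k$ binary digits of $a$ as a subset of $[k]$, of size $j$. Keep the pair with probability $\binom kj/\binom k{\lfloor k/2\rfloor}$. If it is kept, add a uniform $(k-j)$-subset of $\{k+1,\dots,2k\}$ to obtain $T$, and set $y=\Lambda(b)$.

Every $k$-subset arises with the same probability. The probability of keeping a pair is
$$\frac{\binom{2k}k}{2^k\binom k{\lfloor k/2\rfloor}}\ge\frac12,$$
using $\binom{2k}k\ge4^k/(2\sqrt k)$ and $\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt k$. In particular, for uniform $T$, the encoded vector $a(T)$ has density at most $2$ relative to the uniform law on $\mathbb Z_q^N$.

Define $F_s(T)=\Lambda(\langle a(T),s\rangle/q)$. In the planted case, $\mathbb E|y-F_s(T)|\le4\alpha$. In the null case, $y$ is independent of $T$.

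**Step 2: $F_s$ is admissible and usually spread.** If position $i\le k$ stores the digit of weight $2^r$ in $a_j$, let $\theta_i$ be the fractional part of $2^rs_j/q$. Then
$$F_s(T)=\max_{c\in\{0,\dots,k\}}\Big\{1-4\Big(\sum_{i\le k}\theta_ip_i-c\Big)^2\Big\}\quad\text{at }p=\mathbf 1_T.$$
Replace $p_i$ by $p_i^2$ in the linear terms. The absolute values of the coefficients sum to at most $1+4(2k)^2\le A$, so $F_s$ is admissible.

With probability $1-2^{-N}$, some coordinate of $s$ is odd. Then $\langle a,s\rangle$ is uniform in $\mathbb Z_q$ for uniform $a$.

For any $v$, the condition $|\Lambda(\theta)-v|<1/128$ confines $\|\theta\|_{\mathbb T}^2$ to an interval of length $1/256$. It therefore confines $\theta$ to two arcs, each of length at most $1/16$. The density bound from Step 1 gives
$$\Pr\big[|F_s(T)-v|<1/128\big]\le4\Big(\frac1{16}+\frac1q\Big)\le\frac12.$$
Taking $v=F_s(T')$ and using symmetry shows that $F_s$ is spread.

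Let $P=P(F_s,\dots,F_s)$. Its vertex coordinates are ratios of integers with $O(\log(nq))$ bits, so $P\in\mathcal P(d,d+2d_0+1)$.

**Step 3: The distinguisher.** Generate points by Step 1, Algorithm 1 and formula (5), and proceed as follows.

1. Run the learner for at most $t$ steps on $t$ such points. Let $Q$ be its output, or the empty set if it gives none.
2. Generate $M=128t^2$ fresh points $X_i$ and independent copies $\sigma_i$ of $\sigma$.
3. Answer "planted" if
$$\frac1M\sum_{i=1}^M\big(\mathbf 1_Q(X_i)-\mathbf 1_Q(\sigma_iX_i)\big)\ge\frac1{2t}.$$

*Null case.* By Lemma 4(3), each summand has mean zero given $Q$. Hoeffding's inequality bounds the probability of answering "planted" by $e^{-16}$.

*Planted case.* First suppose that all trials are ideal, so the points are uniform in $P$. With probability at least $2/3-2^{-N}$, the function $F_s$ is spread and $\operatorname{ov}(P,Q)\ge1/t$. Then $\Pr[X_i\in Q]\ge1/t$ and $\operatorname{vol}Q\le t\operatorname{vol}P$. For large $C$, Lemma 5 gives
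$$\Pr[\sigma_iX_i\in Q]\le\sqrt{te^{-n}}\le\frac1{4t}.$$
By Hoeffding's inequality, the answer is then "planted" with probability at least $1-e^{-4}$.

Now couple actual and ideal trials. At most $R(t+M)\le129t^3$ blocks are needed, so the ideal run makes at most $258t^3$ trials in expectation. By Wald's identity and Lemma 4(2), the runs differ with probability at most $258t^3(\epsilon_n+4\alpha)$. This is below $0.01$ for large $C$, because $n\le t\le e^{n/C}$ and $\alpha\le t^{-C}$.

**Step 4: Precision and running time.** Generate all real random variables from their first $L$ random bits, and read $L$ bits of each LWE value. Here $L$ is a sufficiently large fixed polynomial in $t$.

For fixed $T$, the value (4) is Lipschitz in its inputs, with a polynomial constant, and is computed by rational linear programming. Thus, except with probability $\operatorname{poly}(t)2^{-\Omega(L)}$, all computed quantities are within $2^{-L/2}$ of their exact values. An outcome can then change only when an exact value is this close to a threshold.

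In Algorithm 1, each tested variable has density at most one given its threshold. For the output coordinates, note that an accepted block has law at most $2\mu_0$. By Proposition 1, its coordinates have densities bounded by $\operatorname{poly}(n)$. Except with probability $\operatorname{poly}(t)2^{-\Omega(L)}$, we therefore have $|Y_j|\ge2^{-L/8}$ and $\ell(Y)+2\le2^{L/16}$ throughout the run.

Given such a $Y$, the coordinate $Y_j/(\ell(Y)+Z)$ has density at most $(\ell(Y)+2)^2/|Y_j|\le2^{L/4}$. Its first $t$ bits involve $2^{O(t)}$ thresholds. The same bounds hold for permuted points. Finite precision thus changes the outcome with probability at most $0.01$ in either case.

The expected running time is polynomial in $t$. Stop after $100$ times this bound and answer "null". The probability of answering "planted" is now at least $0.6$ in the planted case and at most $0.02$ in the null case. ∎

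### 5.7 Proof of Corollary 1

In both parts $n\le2N^2$ for large $N$, so $2d_0+1\le N^{31}$.

For the first part, we may assume $\gamma\le1$. Suppose a learner runs in time $d^r$ for an integer $r\ge1$. Take $d=N^{\lceil31/\gamma\rceil}$, $t=d^r$ and $\alpha=t^{-C}$, with $q$ as in the assumption. Then $2d_0+1\le d^\gamma$, and $t\le e^{n/C}$ for large $N$. Theorem 1 contradicts polynomial LWE.

For the second part, take $t=\lfloor q^{1/(2C)}\rfloor$ and $c'=c/62$. Then $\alpha\le t^{-C}$, $t^C\le q$ and $t\le e^{n/C}$. For large $N$ we have the following.

- With $d=N^{31}$, the polytope has at most $2d$ vertices, and $\exp(d^{c'})\le t$.
- With $d=2^{\lceil N^{c/2}\rceil}$, it has at most $d+(\log_2d)^{1/c'}$ vertices, and $t$ exceeds any fixed polynomial in $d$.

Either learner would contradict subexponential LWE through Theorem 1. ∎

### 5.8 Proof of Theorem 2

Take $q=16$ and $n=8N$, with $N$ maximal subject to $2d_0+1\le d$. Then $n=\Theta(d^{1/15})$. Let $\mu_*$ be the output law of Algorithm 1 when $y=\Lambda(b/16)$ for an independent uniform $b\in\mathbb Z_{16}$.

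**One block.** Fix a function $\chi$ on blocks with $|\chi|\le1$. Define
$$\Psi(T,b)=\mathbb E_{\mu_0}\big[\chi(w)\,\mathbf 1\{w\text{ good},\ z\ge f(w;\Lambda(b/16))\}\ \big|\ T(x)=T\big],$$
and let $\bar\Psi=\Psi-\mathbb E_b\Psi$, so that $|\bar\Psi|\le2$.

Let $s$ be uniform. If $a(T)$ and $a(T')$ are linearly independent modulo $2$, their inner products with $s$ are independent and uniform. For independent uniform $T,T'$, the density bound in Section 5.6 shows that this condition fails with probability at most $12\cdot2^{-N}$. Hence
$$\mathbb E_s\Big(\mathbb E_T\bar\Psi(T,\langle a(T),s\rangle)\Big)^2\le48\cdot2^{-N}.$$

By Lemmas 3 and 4, $\mathbb E_T\Psi(T,\langle a(T),s\rangle)$ is within $\epsilon_n$ of $\int_{K_{F_s}}\chi\,d\mu_0$. Apply these bounds to $\chi$ and to the constant function $1$. Both normalizing constants are at least $0.9$, so
$$\mathbb E_s\big|\mathbb E_{\mu_{F_s}}\chi-\mathbb E_{\mu_*}\chi\big|\le\kappa:=3\big(7\cdot2^{-N/2}+\epsilon_n\big).\tag{9}$$

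**All blocks.** Draw independent uniform secrets $s_1,\dots,s_R$ and let the target be $P=\sigma P(F_{s_1},\dots,F_{s_R})$. Let $\nu_*$ be the law of (5) when every block has law $\mu_*$. By Lemma 4(3), $\nu_*$ is invariant under $\sigma$.

Replace the blocks one at a time. At step $i$, the resulting test function on block $i$ does not depend on $s_i$, so (9) applies. Thus the means of any fixed query under $P$ and $\nu_*$ differ by at most $R\kappa$ in expectation.

Fix the algorithm's random choices and answer its queries according to $\nu_*$. Its queries and its output $Q$ are then independent of $P$. By Markov's inequality, all answers are valid for $P$ except with probability $t^2R\kappa$.

Except with probability $R2^{-N}$, every $F_{s_i}$ is spread. Condition on such secrets. Overlap at least $1/t$ requires $\operatorname{vol}Q\le t\operatorname{vol}P$. By Lemma 5 and Markov's inequality, it has probability at most $t^{3/2}e^{-n/2}$ over $\sigma$.

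Against the oracle that answers according to $\nu_*$ whenever this is valid, we obtain
$$\frac23\le t^2R\kappa+R2^{-N}+t^{3/2}e^{-n/2}.$$
Since $R=\operatorname{poly}(n)$ and $\kappa=e^{-\Omega(n)}$, this forces $t\ge e^{\Omega(n)}$. ∎

## 6 Conclusion

Under LWE, efficient learning of simplices does not extend to polytopes with $d+d^\gamma$ vertices, although polynomially many samples suffice. The proof uses the top-$k$ linear program to select one of exponentially many facets, and makes membership of a typical point depend on a single hidden label.

Our polytopes have exponentially many facets, so the lower bounds do not address polytopes with few facets. They also do not cover a constant number of extra vertices, or hypotheses that only generate samples.
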